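\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bW}{\bm{W}}
\newcommand{\vzero}{\bm{0}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Convergence Proof for Randomized Subspace Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized Subspace Optimization (RSO) saves memory in the training of large language models by inexactly solving one low-dimensional proximal subproblem at a time. Chen, Zhang, Liu, Yuan and Wen proved that its mean squared gradient norm over $K$ iterations is at most $18\hat L(\Delta_0/K+\epsilon)$, where $\hat L$ is a rescaled smoothness constant, $\Delta_0$ is the initial gap and $\epsilon$ is the subproblem accuracy. Their proof shows that each subproblem is smooth and strongly convex, and then estimates its exact minimizer from above and below. We replace these steps by one classical observation: a nearly optimal point is nearly as good as a gradient step. The resulting proof takes a few lines, never refers to the minimizer, and uses no convexity. It lowers the constant from $18$ to $6$, which is the best possible, and it applies to every proximal coefficient.
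\end{abstract}

\section{Introduction}

Memory is a principal constraint in the training of Large Language Models (LLMs), and one way to save it is to update the weights in a small subspace. The Randomized Subspace Optimization (RSO) method of Chen et al.~\cite{chen2025rso} draws a random subspace, approximately minimizes a regularized loss $g^k$ over it, and repeats. Their main theorem \cite[Theorem~5.5]{chen2025rso} holds for any inner solver that reaches expected accuracy $\epsilon$. For a smooth loss $f$ and the proximal coefficient $\eta^k=1/(2\hat L)$, it states that
\begin{equation}\label{eq:original}
\frac1K\sum_{k=0}^{K-1}\EE\|\nabla f(\bW^k)\|^2\le \frac{18\hat L\Delta_0}{K}+18\hat L\epsilon .
\end{equation}
The notation is recalled in Sections~\ref{sec:prelim} and~\ref{sec:conv}.

\textbf{Existing analysis.} The proof in \cite[Appendix~B]{chen2025rso} is built around the exact minimizer $\bB^k_\star$ of $g^k$. A preliminary lemma shows that $g^k$ has a Lipschitz gradient and is strongly convex. Strong convexity and a telescoping sum then bound $\sum_k\EE\|\bB^k_\star\|^2$ from above. Finally, the Lipschitz property and the condition $\nabla g^k(\bB^k_\star)=\vzero$ bound $\|\bB^k_\star\|$ from below in terms of the projected gradient. The most recent treatment we know, in the primer of Jin et al.~\cite[Section~12]{jin2026primer}, also passes through $\|\bB^k_\star\|$.

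\textbf{Limitations of the existing analysis.} This route has two drawbacks:
\begin{itemize}
\item[\textbf{L1.}] \textbf{A detour through the minimizer.} The hypothesis on the solver concerns function values, and the conclusion concerns gradients. Neither involves the location of $\bB^k_\star$, yet most of the proof is spent controlling it.
\item[\textbf{L2.}] \textbf{Reliance on strong convexity.} The detour requires $\eta^k<1/\hat L$, and it multiplies the final bound by the condition number of the subproblem.
\end{itemize}

\textbf{Main results and contributions.} We compare the solver's output $\tilde\bB^k$ with an explicit point. Let $\bG^k$ be the projected gradient, let $e^k$ be the solver's error in function value, and put $M=\hat L+1/\eta$ for a constant coefficient $\eta^k=\eta$. Then
\[
f(\bW^{k+1})\;\le\; g^k(\tilde\bB^k)\;\le\; g^k(-\bG^k/M)+e^k\;\le\; f(\bW^k)-\frac{\|\bG^k\|^2}{2M}+e^k ,
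\]
and it only remains to sum over $k$ and take one expectation. This gives the following.
\begin{itemize}
\item[\textbf{C1.}] \textbf{A shorter proof.} We prove (\ref{eq:original}) from first principles under the original hypotheses. The preliminary lemma, the existence of $\bB^k_\star$, its optimality condition and both estimates of its norm are all dispensed with. This removes \textbf{Limitation L1}.
\item[\textbf{C2.}] \textbf{A sharp bound for every proximal coefficient.} The same lines give the bound $2(\hat L+1/\eta)(\Delta_0/K+\epsilon)$ for all $\eta\in(0,\infty]$, even when the subproblems are nonconvex. A quadratic example shows that the factor $2(\hat L+1/\eta)$ cannot be reduced. This removes \textbf{Limitation L2}.
\end{itemize}

\section{Related Works}

\textbf{Subspace gradient methods.} The closest earlier argument is the analysis of stochastic subspace descent by Kozak et al.~\cite{kozak2021}. They take one gradient step in each random subspace, with the conditions on the random matrix stated in Assumption~\ref{ass:P}. For a vector variable, their Theorem~3 gives the nonconvex rate $2\hat L\Delta_0/K$. Our comparison point is their step, shortened to allow for the proximal term. For matrix variables, Malinovsky et al.~\cite{malinovsky2024} study a chain of random low-rank subproblems without a proximal term, and analyze several specific inner solvers separately.

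\textbf{Comparison with a gradient step.} The idea that minimizing over a subspace gains at least as much as a gradient step in it is classical, and we claim no novelty for it. It is used for alternating minimization by Beck and Tetruashvili~\cite{beck2013}, and a similar comparison underlies the random line search analysis of Stich et al.~\cite{stich2013}. Richt\'arik and Tak\'a\v{c}~\cite{richtarik2014} point out that their bounds for randomized block descent persist when the objective itself is minimized over the block. Our contribution is to observe that this idea alone yields the RSO theorem, with the sharp constant.

\textbf{Inexact subproblems.} Tappenden et al.~\cite{tappenden2016} analyze randomized block descent on convex problems when an upper model is minimized up to an error in function value. We carry the error through the descent inequality in the same spirit. For strongly convex problems, Kuruzov et al.~\cite{kuruzov2026} include the decrease of a gradient step among their conditions for accepting an inexact subspace solution.

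\section{Preliminaries}\label{sec:prelim}

We recall the problem and the algorithm, in the notation of \cite{chen2025rso}.

\subsection{LLM Optimization}

The goal is to minimize a differentiable loss $f(\bW)$ over families $\bW=\{W_\ell\}_{\ell=1}^{\cL}$ of weight matrices $W_\ell\in\RR^{m_\ell\times n_\ell}$. Sums, products and transposes of families are taken layer by layer. We write $\langle\bW,\bD\rangle=\sum_\ell\Tr(W_\ell^\top D_\ell)$ and $\|\bW\|^2=\langle\bW,\bW\rangle$. Given a starting point $\bW^0$, let $f^*=\inf f$ and $\Delta_0=f(\bW^0)-f^*$. We assume $f^*>-\infty$, since otherwise there is nothing to prove.

\subsection{Randomized Subspace Optimization}

Fix ranks $1\le r_\ell\le m_\ell$. At iteration $k$, RSO draws a family $\bP^k$ of matrices $P^k_\ell\in\RR^{m_\ell\times r_\ell}$, independently of $\bW^k$. For families $\bB$ with $B_\ell\in\RR^{r_\ell\times n_\ell}$, it forms the objective
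\begin{equation}\label{eq:sub}
g^k(\bB):=f(\bW^k+\bP^k\bB)+\frac{1}{2\eta^k}\|\bB\|^2
\end{equation}
and sets
\begin{equation}\label{eq:update}
\tilde\bB^k\approx\argmin_{\bB}g^k(\bB),\qquad \bW^{k+1}=\bW^k+\bP^k\tilde\bB^k .
\end{equation}
The solver that produces $\tilde\bB^k$ may be randomized. We also allow $\eta^k=\infty$, with $1/\infty=0$, in which case there is no proximal term.

\section{Convergence Analysis}\label{sec:conv}

The solver enters the analysis only through its accuracy.

\begin{definition}[Expected $\epsilon$-inexact solution]\label{def:inexact}
Let $e^k:=g^k(\tilde\bB^k)-\inf_{\bB}g^k(\bB)\ge0$. We call $\tilde\bB^k$ an expected $\epsilon$-inexact solution if $\EE[e^k]\le\epsilon$.
\end{definition}

The two assumptions are those of \cite{chen2025rso}.

\begin{assumption}\label{ass:smooth}
There is $L>0$ such that $\|\nabla f(\bW)-\nabla f(\bW')\|\le L\|\bW-\bW'\|$ for all $\bW,\bW'$.
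\end{assumption}

\begin{assumption}\label{ass:P}
For all $k$ and $\ell$, we have $(P^k_\ell)^\top P^k_\ell=(m_\ell/r_\ell)I_{r_\ell}$ and $\EE[P^k_\ell(P^k_\ell)^\top]=I_{m_\ell}$.
\end{assumption}

\begin{remark}
In \cite{chen2025rso}, the expected error is bounded by $\epsilon$ given $\bW^k$ and $\bP^k$. This implies the condition in Definition~\ref{def:inexact} by averaging. That paper also starts the solver at $\bB=\vzero$, whereas we allow any starting point.
\end{remark}

We can now state the result. Its complete proof is in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:P} hold, and put $\hat L:=\max_\ell\{m_\ell/r_\ell\}L$. Fix $\eta\in(0,\infty]$. Suppose that, for every $k$, we have $\eta^k\ge\eta$ and $\tilde\bB^k$ is an expected $\epsilon$-inexact solution. Then for every $K\ge1$,
\begin{equation}\label{eq:main}
\frac1K\sum_{k=0}^{K-1}\EE\|\nabla f(\bW^k)\|^2\le 2\Big(\hat L+\frac1\eta\Big)\Big(\frac{\Delta_0}{K}+\epsilon\Big).
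\end{equation}
In particular, for the choice $\eta^k=\eta=1/(2\hat L)$ of \cite{chen2025rso}, the right-hand side is $6\hat L\Delta_0/K+6\hat L\epsilon$, and (\ref{eq:original}) follows.
\end{theorem}

\textbf{The role of strong convexity.} Let $\eta^k=\eta<1/\hat L$, and write $M=1/\eta+\hat L$ and $\mu=1/\eta-\hat L$. Both proofs bound the available decrease $g^k(\vzero)-\inf g^k$ from below by a multiple of $\|\nabla g^k(\vzero)\|^2$. Passing through $\|\bB^k_\star\|$ gives the multiple $\mu/(2M^2)$, while one gradient step gives $1/(2M)$. Their ratio is $M/\mu$, which equals $3$ at $\eta=1/(2\hat L)$ and accounts for the change from $18$ to $6$. Strong convexity remains useful for the separate question of how fast a given solver reaches accuracy $\epsilon$. The solver complexities listed in \cite{chen2025rso} combine with (\ref{eq:main}) exactly as they do with (\ref{eq:original}).

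\textbf{Sharpness of the constant.} The next statement is not needed for Theorem~\ref{thm:main}. It is proved in Appendix~\ref{app:sharp}.

\begin{proposition}\label{prop:sharp}
Fix any layer sizes and ranks, any $L,\epsilon>0$ and any $\eta\in(0,\infty]$. There is an instance of Theorem~\ref{thm:main} with $\eta^k=\eta$ in which $e^k=\epsilon$ and $\|\nabla f(\bW^k)\|^2=2(\hat L+1/\eta)\epsilon$ for all $k$ and all draws of the subspaces.
\end{proposition}

Letting $K\to\infty$ shows that the factor $2(\hat L+1/\eta)$ in (\ref{eq:main}) cannot be replaced by a smaller one, under either form of the accuracy condition.

\section{Conclusion}

The convergence theorem for RSO follows from comparing the solver's output with a single gradient step. This argument needs no convexity of the subproblem and gives the optimal constant in front of $\Delta_0/K+\epsilon$.

Two questions are left aside here. First, Proposition~\ref{prop:sharp} determines the coefficient of $\epsilon$, but not the best coefficient of $\Delta_0/K$ when the subproblems are solved exactly. Second, the identity $\EE[P_\ell P_\ell^\top]=I_{m_\ell}$ is used only in the last step of the proof, so it is natural to ask which data-dependent subspaces admit a substitute for that step.

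\appendix

\section{Convergence Analysis}\label{app:proof}

Assumption~\ref{ass:smooth} is used only through the standard descent inequality: for all $\bW$ and $\bD$,
\begin{equation}\label{eq:descent}
f(\bW+\bD)-f(\bW)-\langle\nabla f(\bW),\bD\rangle
=\int_0^1\langle\nabla f(\bW+t\bD)-\nabla f(\bW),\bD\rangle\,dt\le\frac L2\|\bD\|^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $M:=\hat L+1/\eta$ and $\bG^k:=(\bP^k)^\top\nabla f(\bW^k)$. By Assumption~\ref{ass:P}, we have $L\|\bP^k\bB\|^2=L\sum_\ell(m_\ell/r_\ell)\|B_\ell\|_F^2\le\hat L\|\bB\|^2$. Since $\eta^k\ge\eta$, inequality (\ref{eq:descent}) with $\bD=\bP^k\bB$ therefore gives
\begin{equation}\label{eq:model}
g^k(\bB)\le f(\bW^k)+\langle\bG^k,\bB\rangle+\frac M2\|\bB\|^2\qquad\text{for all }\bB .
\end{equation}
Using in turn the nonnegativity of the proximal term, the definition of $e^k$, and (\ref{eq:model}), we get
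\[
f(\bW^{k+1})\;\le\; g^k(\tilde\bB^k)\;\le\; g^k(-\bG^k/M)+e^k\;\le\; f(\bW^k)-\frac{\|\bG^k\|^2}{2M}+e^k .
\]
Summing over $k$ and using $f(\bW^K)\ge f^*$ yields
\begin{equation}\label{eq:sum}
\sum_{k=0}^{K-1}\|\bG^k\|^2\le 2M\Big(\Delta_0+\sum_{k=0}^{K-1}e^k\Big).
\end{equation}
As $\bP^k$ is independent of $\bW^k$, Assumption~\ref{ass:P} gives
\[
\EE\big[\|\bG^k\|^2\,\big|\,\bW^k\big]
=\big\langle\nabla f(\bW^k),\,\EE[\bP^k(\bP^k)^\top]\,\nabla f(\bW^k)\big\rangle
=\|\nabla f(\bW^k)\|^2 .
\]
All terms in (\ref{eq:sum}) are nonnegative, so we may take expectations term by term. Using $\EE[e^k]\le\epsilon$ and dividing by $K$ gives (\ref{eq:main}).
\end{proof}

\section{Sharpness Analysis}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $f(\bW)=\frac L2\|\bW\|^2$ and $M=\hat L+1/\eta$. Let $P^k_\ell$ consist of $r_\ell$ distinct columns of $\sqrt{m_\ell/r_\ell}\,I_{m_\ell}$, chosen uniformly at random. Assumptions~\ref{ass:smooth} and~\ref{ass:P} then hold. Choose a layer $j$ that maximizes $m_j/r_j$. Let $\bW^0$ vanish outside layer $j$, and let every entry of $W^0_j$ equal $c$, where $L^2c^2m_jn_j=2M\epsilon$. Thus $\|\nabla f(\bW^0)\|^2=2M\epsilon$.

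Suppose that $\bW^k=\bW^0$. For every draw, $\bG^k=L(\bP^k)^\top\bW^0$ vanishes outside layer $j$, and each of the $r_jn_j$ entries of $G^k_j$ equals $Lc\sqrt{m_j/r_j}$. Hence $\|G^k_j\|_F^2=2M\epsilon$. Moreover,
\[
g^k(\bB)-g^k(\vzero)=\Tr\big((G^k_j)^\top B_j\big)+\frac12\sum_{\ell=1}^{\cL}\Big(\frac{m_\ell}{r_\ell}L+\frac1\eta\Big)\|B_\ell\|_F^2 .
\]
This is minimized by $B_j=-G^k_j/M$ and $B_\ell=0$ for $\ell\ne j$, with value $-\|G^k_j\|_F^2/(2M)=-\epsilon$. So the output $\tilde\bB^k=\vzero$ has error $e^k=\epsilon$ and gives $\bW^{k+1}=\bW^0$. The claim follows by induction on $k$.
\end{proof}

\end{document}
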